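\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\HH}{\mathbb H}
\newcommand{\DD}{\mathbb D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Minimax constants for Cauchy mixtures]{Exact minimax constants for mixtures of Cauchy distributions with many components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62C20, 62F12, 62G10, 30C85, 30J10}
\keywords{Cauchy distribution; finite mixture; power mean; minimax risk; Blaschke product; isoperimetric inequality}

\begin{abstract}
We consider $n$ observations from a mixture of at most $k$ Cauchy distributions with unknown weights, locations $\mu$ and scales $\sigma$.
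Complex-valued power means estimate averages of certain holomorphic functions of $\mu+i\sigma$ over the components at the rate $n^{-1/2}$.
We determine how well other averages can be estimated when the parameters lie in a fixed hyperbolic disc $K$.
For every $C^2$ function $\varphi$, the minimax absolute error is
$\left(\frac12\max_K|\sigma^2\Delta\varphi|+o(1)\right)n^{-1/(2k-1)}$ as $k\to\infty$ with $k=o(\log n)$.
For $\varphi=\log\sigma$ we obtain the exact asymptotics whenever both $n$ and $k$ tend to infinity.
For fixed $k$ and a $C^3$ function which is not harmonic on $K$, the error has order $n^{-1/2}$ if $k\le2$ and order $n^{-1/(2k-1)}$ if $k\ge3$.
We also show, without compactness assumptions, that as $k\to\infty$ the detection boundary for testing homogeneity is $n^{-1/(2k)}$, with constant one, in the pseudo-hyperbolic Wasserstein distance.
\end{abstract}

\maketitle

\section{Introduction}

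Mixtures of heavy-tailed distributions describe data which come from several populations and contain outliers.
When the components are Cauchy distributions, ordinary moments do not exist.
Akaoka, Okamura and Otobe \cite{AOO} replaced them by complex-valued power means.
Write the location and the scale as one point $\gamma=\mu+i\sigma$ of the upper half-plane $\HH$, as in \cite{Letac, McCullagh}, and let $P_\gamma$ be the corresponding Cauchy distribution.
If $X$ has law $P_\gamma$, then $E[f(X)]=f(\gamma)$ for $f(z)=z^p$, $0<|p|<1$, and for many other holomorphic functions.
From three such moments, \cite[Section 8]{AOO} constructs closed-form estimators for a mixture of two Cauchy distributions, which are $\sqrt n$-consistent at each fixed mixture.

We ask how far this can be improved, if more components are allowed and the error is to be controlled uniformly.
Let $G$ be the mixing measure, with at most $k$ atoms, and write $G(\varphi)=\int\varphi\,dG$.
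If $f$ is bounded and holomorphic, the sample mean of $f(X_j)$ estimates $G(f)$ at the rate $n^{-1/2}$, whatever $k$ is.
Many averages of interest are not of this kind.
A basic example is $G(\log\sigma)$, the logarithm of the geometric mean of the scales.
Let $\cR_{n,k}(\varphi)$ be the minimax expected absolute error for estimating $G(\varphi)$ from $n$ observations, when the atoms lie in the hyperbolic disc $K=\{\gamma:|\gamma-i|\le R|\gamma+i|\}$, $0<R<1$.

Our first contribution is the exact asymptotic value of this risk.
For every real $C^2$ function $\varphi$,
\begin{equation}\label{eq:intro1}
\cR_{n,k}(\varphi)=\left(\frac12\max_K\left|\sigma^2\Delta\varphi\right|+o(1)\right)n^{-1/(2k-1)},\qquad k\to\infty,\ k=o(\log n).
\end{equation}
Thus the hyperbolic Laplacian measures the cost of leaving the class of functions which the power means can reach.
For the scales we need no relation between $n$ and $k$:
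\begin{equation}\label{eq:intro2}
\cR_{n,k}(\log\sigma)\sim-\frac12\log\left(1-\min\left\{R^2,\ n^{-1/(2k-1)}\right\}\right),\qquad n,k\to\infty.
\end{equation}
In particular, once $k$ exceeds $\log n/(4\log(1/R))$, no estimator is asymptotically better in the worst case than a simple function of the complex geometric mean of the sample.

Our second contribution concerns fixed $k$ and $C^3$ functions which are not harmonic on $K$.
The order of the risk is $n^{-1/(2k-1)}$ for every $k\ge3$, but it is $n^{-1/2}$ for $k\le2$.
So the two-component model of \cite{AOO} is the last one in which such an average can be estimated uniformly at the parametric rate.
With a third component the rate drops to $n^{-1/5}$.

Our third contribution is a sharp threshold for deciding whether the sample comes from a single Cauchy distribution.
Here the parameters range over all of $\HH$, and a mixture is measured by its pseudo-hyperbolic Wasserstein distance from the nearest point mass.
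As $k\to\infty$, mixtures at distance $cn^{-1/(2k)}$ cannot be detected uniformly if $c<1$, and a Kolmogorov--Smirnov test detects all of them if $c>1$.

Section \ref{sec:bkgd} explains the idea and reviews earlier work.
Section \ref{sec:comp} fixes notation and proves the inequality behind the upper bounds.
In Section \ref{sec:pairs} we construct the mixtures behind the lower bounds.
The results on estimation are stated and proved in Section \ref{sec:est}, and the result on testing in Section \ref{sec:test}.

\section{Background}\label{sec:bkgd}

\subsection{Motivations}

The map $w=(\gamma-i)/(\gamma+i)$ sends $\HH$ to the unit disc, and the Cauchy densities to the Poisson kernels.
The Fourier coefficients of a mixture density are then the complex moments $G(w^l)$.
By the mean value property, a point mass at $0$ and the uniform measure on the circle $|w|=r$ give the same mixture, although their averages of $|w|^2$ differ by $r^2$.

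With finitely many atoms this ambiguity is only approximate.
Put $k-1$ equally spaced atoms on the circle.
The first moment which differs from that of the point mass has size $r^{k-1}$.
We can cancel it by attaching to the point mass a second ring, of small total weight and slightly larger radius.
The discrepancy is then about $r^{2k-2}$.
One more atom reduces it to about $r^{2k-1}$.
Setting $r^{2k-1}=n^{-1/2}$ gives the quantity $r^2=n^{-1/(2k-1)}$ in \eqref{eq:intro1}.

To show that nothing is worse than this example, we enclose the atoms of two competing measures in a sublevel set of a Blaschke product.
The data determine the averages of functions which are harmonic on that set.
The error made by replacing $\varphi$ with such a function is controlled by the torsion function of the set, and the isoperimetric inequality shows that a disc is the worst case.
All other steps lose only a power of $k$.
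This loss disappears when we take a root of order $2k-1$.

\subsection{Related works}

For strongly identifiable one-parameter mixtures, Heinrich and Kahn \cite{HK} found the minimax Wasserstein rate $n^{-1/(4k-2)}$, following earlier work of Chen \cite{Chen}.
Wu and Yang \cite{WY} attained it for Gaussian mixtures by moments, and they also treated an unknown common variance.
A differential equation satisfied by the kernel destroys strong identifiability.
For the heat equation this is studied in \cite{HN, NLRH}.
Le, Bariletto, Rinaldo and Ho \cite{LBRH} show that such equations can make infinite mixtures non-identifiable, and that estimation is then inconsistent in the worst case.
Cauchy mixtures with a common scale are treated in \cite{BLRH}.

The closest inequalities to ours compare atomic measures in the plane through their complex moments.
They are due to Fan and Li \cite{FL} and, for equal weights, to Hundrieser, Manole, Litskevich and Munk \cite{HMLM}.
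These works concern Wasserstein distances and their orders of magnitude.
We know of no earlier result which gives \eqref{eq:intro1}, \eqref{eq:intro2} or the constant in the detection boundary.

Several of our tools are classical.
The reduction of a minimax problem to a modulus of continuity follows Donoho and Liu \cite{DL}.
The level-set argument in Lemma \ref{lem:area} is that of \cite{Talenti, Bandle}, and it was used in the hyperbolic disc by Kulikov \cite{Kulikov}.
Bounding a rational function by a Blaschke product with zeros at its poles is familiar from rational approximation \cite{Gonchar}.
Pairs of atomic measures with as many common complex moments as possible correspond, for integer weights, to weighted plane trees \cite{PZ}.
That picture suggested the construction in Section \ref{sec:pairs}, although we use no result about it.

\section{Comparison of two mixtures}\label{sec:comp}

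We begin with notation.
Let $\rho(\gamma,\gamma')=|\gamma-\gamma'|/|\gamma-\overline{\gamma'}|$ be the pseudo-hyperbolic metric, so that $K=\{\rho(\cdot,i)\le R\}$.
For $S\subset\HH$, let $\cG_k(S)$ be the set of probability measures on $S$ with at most $k$ atoms and no other mass.
Let $P_G=\int P_\gamma\,G(d\gamma)$, and let $\widehat P_n$ be the empirical measure of a sample of size $n$.
We write $\|P-Q\|$ for the supremum distance between distribution functions.
By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, for a sample from $P$,
\begin{equation}\label{eq:DKW}
\Pr\left(\|\widehat P_n-P\|\ge x\right)\le2e^{-2nx^2},\qquad E\|\widehat P_n-P\|\le 2n^{-1/2}.
\end{equation}

We identify $\HH$ with the unit disc $\DD$ by $w=(\gamma-\gamma_0)/(\gamma-\overline{\gamma_0})$, where $\gamma_0=i$ unless stated otherwise.
The same map sends an observation to a point $\zeta$ of the unit circle.
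Its density with respect to normalized arc length is
\begin{equation}\label{eq:density}
p_G(\zeta)=\int\frac{1-|w|^2}{|\zeta-w|^2}\,G(dw)=1+2\re\sum_{l\ge1}G(w^l)\,\overline\zeta^{\,l}.
\end{equation}
In the disc, $\rho(z,w)=|z-w|/|1-\overline wz|$.
The hyperbolic Laplacian is $\Delta_h=\sigma^2\Delta_\gamma=\frac14(1-|w|^2)^2\Delta_w$, and the hyperbolic area element is $dA=4(1-|w|^2)^{-2}dxdy$.
Let
\[ \Lambda(r):=-\log(1-r^2). \]
Then $\Delta_h\Lambda(\rho(w,\cdot))=1$ for every $w$, and $\Delta_h\log\sigma=-1$.
For a set $U$ of hyperbolic area $A$, let $a(U):=A/(4\pi+A)$, with $a(\DD)=1$.
A disc of $\rho$-radius $r$ has $a=r^2$.

In this section $C$ denotes absolute constants.
We fix $N\ge2$ and two probability measures $G,G'$ on $\DD$ whose supports contain at most $N$ points together.
Let
\[ \nu:=G-G',\qquad \delta:=\|P_G-P_{G'}\|. \]
Let $B$ be a Blaschke product of degree $N$ whose zero set is the union of the supports, with zeros repeated if necessary.
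For $0<t<1$, let $E_t:=\{z\in\DD:|B(z)|<t\}$.
By the maximum principle its components are simply connected, and each contains a zero of $B$.
For a continuous function $\varphi$, let $\varphi_t$ be the harmonic function on $E_t$ with boundary values $\varphi$.
Let $g_t$ be the Green function of $E_t$.
If $\varphi$ is $C^2$, then
\begin{equation}\label{eq:green}
\varphi_t(w)-\varphi(w)=\frac1{2\pi}\int_{E_t}g_t(w,z)\,\Delta_h\varphi(z)\,dA(z),\qquad w\in E_t.
\end{equation}
The torsion function $\tau_t(w)$ is the right-hand side with $\Delta_h\varphi$ replaced by $1$.
We write $\osc$ for the supremum minus the infimum.

\begin{Prop}[sublevel sets]\label{prop:geom}
Let $t=\eps^N\in(0,1)$.\\
(i) We have $a(E_t)\le\eps^2$ and $0\le\tau_t\le\Lambda(\eps)$.\\
(ii) If a component $V$ of $E_{\sqrt t}$ contains at most $N/2$ zeros of $B$, counted with multiplicity, then $\tau_t\le-\log(1-\eps^3)$ on $V\cap E_t$.\\
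(iii) Every component of $E_t$ has $\rho$-diameter at most $8\eps$.
\end{Prop}

\begin{Prop}[comparison]\label{prop:comp}
Let $p\in\{1,2\}$ and $N\ge2p+2$.
Let $\varphi:\DD\to\mathbb R$ be continuous.
Assume that $|\varphi|\le M$ on $E_{1/2}$, and that $|\varphi_s-\varphi|\le Ms^{p/N}$ on $E_s$ for all $s\in(0,1/2]$.
Then, whenever $0<t=\eps^N\le1/2$,
\[ |G(\varphi)-G'(\varphi)|\le\osc_{E_t}(\varphi_t-\varphi)+CN^3M\,\eps^{p+1-N}\delta. \]
\end{Prop}

Since $2^{-x}\le1-x/2$ on $[0,1]$, we have
\begin{equation}\label{eq:small}
\Lambda(\eps)\le\frac{\eps^2}{1-\eps^2}\le N\eps^2\qquad\text{if }\eps^N\le1/2.
\end{equation}
Before proving the propositions, we give two lemmas.

\begin{Lem}\label{lem:area}
Let $V\subset\DD$ be a domain.
Let $v>0$ be harmonic on $V$ except for finitely many logarithmic poles of total multiplicity $m\ge1$.
Assume that $\{v\ge x\}$ is a compact subset of $V$ for every $x>0$.
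Then $a(\{v>x\})\le a(V)e^{-2x/m}$.
\end{Lem}

\begin{proof}
Let $A(x)$ and $L(x)$ be the hyperbolic area and perimeter of $\{v>x\}$.
If $x$ is not a critical value, the flux $\oint_{v=x}|\nabla v||dz|$ equals $2\pi m$.
The coarea formula and the Cauchy--Schwarz inequality give $L^2\le-2\pi mA'$.
The isoperimetric inequality of the hyperbolic plane \cite{Osserman} states that $L^2\ge A(4\pi+A)$.
It extends to finite disjoint unions because $\sqrt{A(4\pi+A)}$ is subadditive.
Hence
\[ \frac{d}{dx}\log\frac{A}{4\pi+A}=\frac{4\pi A'}{A(4\pi+A)}\le-\frac2m\qquad\text{for almost every }x. \]
The function being differentiated is decreasing, so we can integrate this inequality from $x_0>0$ to $x$.
Now let $x_0\to0$.
\end{proof}

\begin{Lem}\label{lem:harm}
Let $0<t=\eps^N\le1/2$, and let $h$ be a real harmonic function on $E_t$ with $|h|\le1$.
Then $|\nu(h)|\le CN^3\delta\,\eps/t$.
\end{Lem}

\begin{proof}
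For a smooth function $\psi$ on the unit circle, let $\ell(\psi)$ be its total variation.
If $\psi$ is holomorphic near $\overline\DD$, then $\nu(\psi)$ is the integral of its boundary values against $P_G-P_{G'}$.
Integration by parts gives
\begin{equation}\label{eq:BV}
|\nu(\psi)|\le\delta\,\ell(\psi).
\end{equation}
This property of $\nu$ is preserved by automorphisms of $\DD$, since they do not change $\ell$.

We first show that the rational function
\[ \Omega(z):=\int\left(\frac1{z-w}+\frac{\overline w}{1-\overline wz}\right)\nu(dw) \]
satisfies
\begin{equation}\label{eq:Omega}
(1-|z|^2)\,|\Omega(z)|\le\frac{2\pi(N+3)\delta}{|B(z)|},\qquad z\in\DD,\ B(z)\ne0.
\end{equation}
The integrand is the logarithmic derivative of $(z-w)/(1-\overline wz)$.
Hence both sides are invariant when an automorphism is applied to $z$, $\nu$ and the zeros of $B$, and we may take $z=0$.
Then $\Omega(0)=\overline{\nu(w)}-\nu(1/w)$.
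On the support of $\nu$, the function $1/w$ coincides with the holomorphic function $\psi(w)=(1-B(w)/B(0))/w$.
As $\ell(B)=2\pi N$, we have $\ell(\psi)\le2\pi+2\pi(N+1)/|B(0)|$.
Thus \eqref{eq:Omega} follows from \eqref{eq:BV}.

Next we choose a contour.
Since $B:E_t\to\{|z|<t\}$ has degree $N$, we have $\int_{E_t}|B'|^2dxdy=\pi Nt^2$.
Let $\chi:=\min\{1,(3-4|B|/t)_+\}$.
By Caccioppoli's inequality,
\[ \int_{E_{t/2}}|\nabla h|^2dxdy\le4\int h^2|\nabla\chi|^2dxdy\le64\pi N. \]
By Lemma \ref{lem:area} with $v=-\log|B|$ and by \eqref{eq:small}, the hyperbolic area of $E_t$ is at most $4\pi N\eps^2$.
The coarea formula for $|B|$ and the Cauchy--Schwarz inequality now give
\[ \int_{t/4}^{t/2}\oint_{\partial E_s}|\nabla h||dz|\,ds\le CNt,\qquad
\int_{t/4}^{t/2}\oint_{\partial E_s}\frac{|dz|}{1-|z|^2}\,ds\le CN\eps t. \]
Hence there is a non-critical value $s\in(t/4,t/2)$ of $|B|$ such that
\begin{equation}\label{eq:contour}
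\oint_{\partial E_s}|\nabla h||dz|\le CN,\qquad\oint_{\partial E_s}\frac{|dz|}{1-|z|^2}\le CN\eps.
\end{equation}

Each component of $E_s$ is bounded by one analytic Jordan curve.
Near its closure, choose a holomorphic function $H$ with real part $h$ whose imaginary part vanishes at one point of that curve.
By \eqref{eq:contour}, $|H|\le CN$ on $\partial E_s$.
The residue theorem gives
\[ \nu(h)=\re\frac1{2\pi i}\oint_{\partial E_s}H\Omega\,dz. \]
The assertion follows from \eqref{eq:Omega} and \eqref{eq:contour}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:geom}]
(i) The bound for $a(E_t)$ is Lemma \ref{lem:area} with $v=-\log|B|$.
Let $U$ be the component of $E_t$ containing $w$.
By the same lemma with $v=g_t(w,\cdot)$ and $m=1$,
\begin{equation}\label{eq:torsion}
\tau_t(w)=\frac1{2\pi}\int_0^\infty\int_{\{v>x\}}dA\,dx\le\int_0^\infty\frac{2a(U)e^{-2x}}{1-a(U)e^{-2x}}\,dx=-\log(1-a(U)).
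\end{equation}
This is at most $\Lambda(\eps)$.

(ii) By (i), $a(V)\le\eps$.
Apply Lemma \ref{lem:area} to $v=\log(\sqrt t/|B|)$ on $V$, with $m\le N/2$.
We obtain $a(V\cap E_t)\le\eps\,t^{1/m}\le\eps^3$, and we use \eqref{eq:torsion} again.

(iii) After an automorphism, suppose that a component contains $0$ and a point of modulus $d$.
It then meets the circle $|z|=s$ for every $s\in[0,d]$.
If $w_1,\dots,w_N$ are the zeros of $B$, it follows that $\prod_j\bigl|s-|w_j|\bigr|\le(2\eps)^N$ on $[0,d]$.
By Chebyshev's theorem, a monic polynomial of degree $N$ has maximum modulus at least $(d/4)^N$ on this interval.
Hence $d\le8\eps$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:comp}]
Let $t_j:=\min\{2^jt,1/2\}$, and let $J$ be the first index with $t_J=1/2$.
On the supports of $G$ and $G'$,
\[ \varphi=(\varphi-\varphi_t)+\sum_{j<J}(\varphi_{t_j}-\varphi_{t_{j+1}})+\varphi_{1/2}. \]
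Since $G$ and $G'$ are probability measures, the first term contributes at most its oscillation.
The $j$-th term of the sum is harmonic on $E_{t_j}$ and bounded there by $3Mt_j^{p/N}$.
By Lemma \ref{lem:harm}, it contributes at most $CN^3M\delta\,t_j^{(p+1)/N-1}$.
The exponent is at most $-1/2$, so the sum of these bounds is at most $CN^3M\delta\,\eps^{p+1-N}$.
Finally, $|\varphi_{1/2}|\le M$ by the maximum principle, so the last term contributes at most $CN^3M\delta$.
\end{proof}

\section{Indistinguishable mixtures}\label{sec:pairs}

For $k\ge4$ and $0<R<1$, let
\[ \eps_{n,k}:=n^{-1/(4k-2)},\qquad L_k:=4(22k^4)^4,\qquad\theta_k:=\left(\frac{R}{4k^2L_k}\right)^{1/(2k-1)}. \]
Note that $\theta_k\to1$ as $k\to\infty$.
We write $\mathrm{TV}$ for the total variation distance, normalized to be at most $1$.

\begin{Prop}[two rings]\label{prop:pairs}
Let $k\ge4$, $n\ge1$ and $r:=\theta_k\min\{R,\eps_{n,k}\}$.
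There exist $G^+,G^-\in\cG_k(\{|w|\le R\})$ with the following properties.\\
(i) $G^+$ is carried by $\{(1-1/k)r\le|w|\le(1+1/k)r\}$, except possibly for one atom of modulus $L_kr$ and mass at most $kL_k^{2-2k}$.\\
(ii) $G^-$ is carried by $\{|w|\le2r\}$ and has mass at least $1-1/k$ at the origin.\\
(iii) $G^+(w^l)=G^-(w^l)$ for $l\le2k-3$, and $\sum_{l\ge1}|G^+(w^l)-G^-(w^l)|\le n^{-1/2}/k$.\\
(iv) $\mathrm{TV}(P_{G^+}^n,P_{G^-}^n)\le2/k$.\\
(v) For fixed $k$ and all large $n$, $G^\pm$ are the dilations by $r$ of two fixed measures, whose averages of $|w|^2$ are different.
\end{Prop}

\begin{Prop}[three components]\label{prop:three}
There exist probability measures $\Gamma^+,\Gamma^-$ on $\mathbb C$, each supported on three points, such that $\Gamma^+(w^l)=\Gamma^-(w^l)$ for $l\le4$ and $\Gamma^+(|w|^2)\ne\Gamma^-(|w|^2)$.
\end{Prop}

Both constructions use the following lemma, which cancels one more moment at the cost of one distant atom.
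Vectors carry the maximum norm, and matrices the associated operator norm.

\begin{Lem}\label{lem:add}
Let $q\ge2$.
Let $z_1,\dots,z_q$ be distinct non-zero complex numbers and $c_1,\dots,c_q$ non-zero real numbers, such that $\sum_jc_jz_j^l=0$ for $1\le l<q$.
Put $\beta:=\sum_jc_jz_j^q$ and $J:=(lc_jz_j^{l-1})_{l,j=1}^q$.
Let $A\ge1$ satisfy
\[ |\beta|\le A,\qquad\|J^{-1}\|\le A,\qquad q^2\sum_j|c_j|\left(\max\{1,|z_j|\}+A^{-1}\right)^q\le A. \]
Let $L\ge4A^4$ and $c_*:=\pm|\beta|L^{-q}$, with either sign.
Then there exist $z_*,z_1',\dots,z_q'$ such that $|z_*|=L$, $|z_j'-z_j|\le2A^2/L$, and
\[ \sum_jc_j(z_j')^l+c_*z_*^l=0,\qquad1\le l\le q. \]
\end{Lem}

\begin{proof}
By the Vandermonde determinant, $J$ is invertible and $\beta\ne0$.
Choose $z_*$ with $c_*z_*^q=-\beta$, and let $F(z')$ be the vector of the $q$ left-hand sides.
Then $\|F(z)\|\le A/L$ and $DF(z)=J$.
On the closed polydisc with centre $z$ and radius $\eta:=2A^2/L\le1/A$, the third condition gives $\|DF-J\|\le A\eta$.
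Hence the map $z'\mapsto z'-J^{-1}F(z')$ has Lipschitz constant at most $A^2\eta\le1/2$ there.
It moves the centre by at most $\eta/2$.
Therefore it has a fixed point in the polydisc.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pairs}]
Let $m:=k-1$, $s:=k^{1/m}\le4^{1/3}$ and $L:=L_k$.
Let $z_1,\dots,z_{2m}$ be the roots of $Q(z):=(z^m-1)(z^m-k)$.
Give weight $c_j=1/m$ to the roots of modulus $1$, and weight $c_j=-1/(mk)$ to those of modulus $s$.
Then
\begin{equation}\label{eq:sums}
\sum_jc_jz_j^l=\begin{cases}1-k^{b-1}&\text{if }l=bm,\ b\ge1,\\0&\text{if }m\nmid l.\end{cases}
\end{equation}

We check that Lemma \ref{lem:add} applies with $q=2m$, $\beta=1-k$ and $A=22k^4$.
The $j$-th row of the inverse of $(z_j^{l-1})_{l,j}$ consists of the coefficients of $Q(z)/((z-z_j)Q'(z_j))$.
Since $|z_j|\ge1$, each coefficient of $Q(z)/(z-z_j)$ has modulus at most $2(k+1)$.
Also $|Q'(z_j)|\ge m^2$.
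Hence $\|J^{-1}\|\le mk\cdot2m\cdot2(k+1)/m^2\le A$.
The left-hand side of the third condition is at most $4k^2\cdot2\cdot ek^2\le A$.

If $rL\le R/2$, take $z_j'$, $z_*$ and $c_*=(k-1)L^{-2m}>0$ from the lemma.
Otherwise, take $z_j'=z_j$ and $c_*=0$.
In both cases, writing $\delta_z$ for a point mass, let
\[ G^+:=\frac{\sum_{c_j>0}c_j\delta_{rz_j'}+c_*\delta_{rz_*}}{1+c_*},\qquad
G^-:=\frac{\sum_{c_j<0}|c_j|\delta_{rz_j'}+(1-k^{-1}+c_*)\delta_0}{1+c_*}. \]
These are probability measures with at most $k$ atoms.
We have $\theta_k^m\le(4k^2L)^{-1/3}\le1/(2k)$, so $kr^m\le1/2$ and $rs\le R$.
Thus all atoms have modulus at most $R$.
Since $|z_j'-z_j|\le1/A$, (i) and (ii) hold, and so does the first part of (iii).

Let $S$ be the sum in (iii).
Suppose that $rL\le R/2$.
Then the moments agree up to order $2m$, and
\[ \sum_j|c_j||z_j'|^{2m+1}+c_*L^{2m+1}\le4ek^2+kL\le2kL. \]
All atoms have modulus at most $1/2$, so $S\le4kLr^{2k-1}$.
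Suppose that $rL>R/2$.
Then \eqref{eq:sums} gives $S\le2kr^{2m}\le4kLr^{2k-1}/R$.
In both cases $S\le n^{-1/2}/k$ by the choice of $\theta_k$.

By \eqref{eq:density}, $|p_{G^+}-p_{G^-}|\le2S$.
By (ii), $p_{G^-}\ge1/2$.
So the $\chi^2$-divergence of one observation is at most $8/(nk^2)$.
The inequality
\begin{equation}\label{eq:chi}
\mathrm{TV}(P^n,Q^n)\le\tfrac12\sqrt{(1+\chi^2(P,Q))^n-1}
\end{equation}
now gives (iv).

For fixed $k$ and large $n$ we have $rL\le R/2$, and the configuration does not depend on $n$.
Moreover,
\[ \sum_jc_j|z_j'|^2+c_*L^2\ge(1-A^{-1})^2-(s+A^{-1})^2/k>0, \]
because $s^2/k\le4^{-1/3}$.
This proves (v).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:three}]
Start from the cube roots of unity with weights $1/3$.
Apply Lemma \ref{lem:add} with $q=3$, a large $L$ and the negative sign.
The four resulting points are distinct and non-zero.
So the lemma applies again, with $q=4$, some $A'$, a large $L'$ and the negative sign.
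We obtain five points $y_j$ and weights $b_j$, three positive and two negative, with $\sum_jb_jy_j^l=0$ for $1\le l\le4$.
The negative weights are $-L^{-3}$ and $O(L'^{-4})$.
Hence $\sum_jb_j$ and $\sum_jb_j|y_j|^2$ both tend to $1$ as first $L'\to\infty$ and then $L\to\infty$.
Fix $L,L'$ for which both sums are positive.
Let $\Gamma^\pm$ be the positive and negative parts of $\sum_jb_j(\delta_{y_j}-\delta_0)$.
\end{proof}

\section{Point estimation for averages of the parameters}\label{sec:est}

\subsection{Results}

Fix $0<R<1$ and $K=\{\rho(\cdot,i)\le R\}$.
For a continuous function $\varphi:\HH\to\mathbb R$, let
\[ \cR_{n,k}(\varphi):=\inf_T\sup_{G\in\cG_k(K)}E_G\left|T(X_1,\dots,X_n)-G(\varphi)\right|, \]
where $X_1,\dots,X_n$ are independent with law $P_G$, and $T$ ranges over measurable functions.
No separation of the atoms and no lower bound on the weights is assumed.

\begin{Thm}[exact constant for smooth averages]\label{thm:smooth}
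Let $\varphi\in C^2(\HH)$.
If $k\to\infty$ and $k/\log n\to0$, then
\[ n^{1/(2k-1)}\,\cR_{n,k}(\varphi)\longrightarrow\frac12\max_K\left|\sigma^2\Delta\varphi\right|. \]
\end{Thm}

\begin{Thm}[geometric mean of the scales]\label{thm:scale}
If $n\to\infty$ and $k\to\infty$, then
\[ \cR_{n,k}(\log\sigma)=\left(\frac12+o(1)\right)\Lambda\left(\min\left\{R,\ n^{-1/(4k-2)}\right\}\right). \]
\end{Thm}

For example, if $k/\log n\to c\in(0,\infty)$, the risk converges to $-\frac12\log(1-\min\{R^2,e^{-1/(2c)}\})$.

\begin{Thm}[fixed number of components]\label{thm:fixed}
Let $\varphi\in C^3(\HH)$, and assume that $\Delta\varphi$ does not vanish identically on $K$.
Fix $k\ge1$.
Then, as $n\to\infty$,
\[ \cR_{n,k}(\varphi)\asymp\begin{cases}n^{-1/2}&\text{if }k\le2,\\ n^{-1/(2k-1)}&\text{if }k\ge3,\end{cases} \]
with constants depending on $\varphi$, $R$ and $k$.
\end{Thm}

\begin{Rem}
We do not determine the constant for fixed $k$, nor the limit for general $\varphi$ when $k/\log n$ has a positive limit.
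The estimator in Lemma \ref{lem:est} below involves an optimization over $\cG_k(K)$, and we make no claim about its computational cost.
\end{Rem}

\subsection{Proofs}

From now on $C$ may depend on $\varphi$ and $R$, and in the proof of Theorem \ref{thm:fixed} also on $k$.
For the lower bounds we use Le Cam's inequality: for $G^\pm\in\cG_k(K)$,
\begin{equation}\label{eq:LeCam}
\cR_{n,k}(\varphi)\ge\tfrac12\left|G^+(\varphi)-G^-(\varphi)\right|\left(1-\mathrm{TV}(P^n_{G^+},P^n_{G^-})\right).
\end{equation}
The next lemma gives the matching factor $1/2$ in the upper bounds.

\begin{Lem}\label{lem:est}
Let $a,b\ge0$.
Assume that $|G(\varphi)-G'(\varphi)|\le a+b\|P_G-P_{G'}\|$ for all $G,G'\in\cG_k(K)$.
Then $\cR_{n,k}(\varphi)\le a/2+2bn^{-1/2}$.
\end{Lem}

\begin{proof}
Let
\[ T:=\frac a2+\inf_{G'\in\cG_k(K)}\left\{G'(\varphi)+b\|\widehat P_n-P_{G'}\|\right\}. \]
The infimum can be restricted to a countable dense set, so $T$ is measurable.
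Taking $G'=G$ gives $T-G(\varphi)\le a/2+b\|\widehat P_n-P_G\|$.
By the assumption and the triangle inequality, every term in the infimum is at least $G(\varphi)-a-b\|\widehat P_n-P_G\|$.
Hence $|T-G(\varphi)|\le a/2+b\|\widehat P_n-P_G\|$, and we use \eqref{eq:DKW}.
\end{proof}

We next specialize Proposition \ref{prop:comp}.
Let $N=2k\ge6$ and $G,G'\in\cG_k(K)$.
Suppose that $\varphi$ is either a compactly supported $C^2$ function or $\log\sigma$.
Then $\Delta_h\varphi$ is bounded.
By \eqref{eq:green}, Proposition \ref{prop:geom} (i) and \eqref{eq:small}, we have $|\varphi_s-\varphi|\le CNs^{2/N}$ for $s\le1/2$.
We also have $|\varphi|\le CN$ on $E_{1/2}$.
Indeed, each point of $E_{1/2}$ is within $\rho$-distance $2^{-1/N}$ of an atom.
So its hyperbolic distance from $i$ is at most $C+\log(4N)$, and this distance bounds $|\log\sigma|$.
Thus Proposition \ref{prop:comp} applies with $p=2$ and $M=CN$.

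We choose
\begin{equation}\label{eq:choice}
\eps:=N^{5/(N-1)}n^{-1/(4k-2)},\qquad t:=\eps^N.
\end{equation}
Then $N^4\eps^{3-N}n^{-1/2}=\eps^2/N$.
If $t\le1/2$, Lemma \ref{lem:est} gives
\begin{equation}\label{eq:upper}
\cR_{n,k}(\varphi)\le\frac12\sup_{G,G'\in\cG_k(K)}\osc_{E_t}(\varphi_t-\varphi)+\frac{C\eps^2}N.
\end{equation}
Note that $\eps\sim n^{-1/(4k-2)}$ as $k\to\infty$.

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Let $\kappa_*:=\max_K|\Delta_h\varphi|$.
We first show the upper bound.
Multiplying by a cutoff function equal to $1$ near $K$, we may assume that $\varphi$ has compact support.
Since $k=o(\log n)$, we have $\eps\to0$.

Let $V$ be a component of $E_{\sqrt t}$.
It contains a point of $K$, and its $\rho$-diameter is at most $8\sqrt\eps$ by Proposition \ref{prop:geom} (iii).
By uniform continuity, $\Delta_h\varphi=\kappa_V+o(1)$ on $V$ for a constant $\kappa_V$ with $|\kappa_V|\le\kappa_*$.
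This holds uniformly in $G$, $G'$ and $V$.
By \eqref{eq:green} and Proposition \ref{prop:geom} (i),
\[ \varphi_t-\varphi=\kappa_V\tau_t+o(\eps^2)\qquad\text{on }V\cap E_t. \]
At most one component $V$ contains more than $N/2$ zeros of $B$.
On that component $0\le\tau_t\le\Lambda(\eps)$.
On all the others $\tau_t=O(\eps^3)$ by Proposition \ref{prop:geom} (ii).
Hence $\osc_{E_t}(\varphi_t-\varphi)\le(\kappa_*+o(1))\eps^2$, and \eqref{eq:upper} gives the upper bound.

For the lower bound, let $\gamma_0$ be an interior point of $K$ and $\kappa:=\Delta_h\varphi(\gamma_0)$.
Use the disc coordinate centred at $\gamma_0$, and fix $R'>0$ with $\{|w|\le R'\}\subset K$.
By Taylor's formula,
\begin{equation}\label{eq:taylor}
\varphi(w)=\re(\alpha_0+\alpha_1w+\alpha_2w^2)+\kappa|w|^2+e(w),
\end{equation}
where $e(w)=o(|w|^2)$ as $w\to0$ and $e(w)/|w|^2$ is bounded on $\{|w|\le R'\}$.
Take $G^\pm$ from Proposition \ref{prop:pairs} with $R'$ in place of $R$.
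Then $r\sim n^{-1/(4k-2)}\to0$.
The first term of \eqref{eq:taylor} has the same average under $G^+$ and $G^-$.
The exceptional atom contributes $O(kL_k^{4-2k}r^2)=o(r^2)$ to the other two terms.
By properties (i) and (ii),
\[ G^+(\varphi)-G^-(\varphi)=(\kappa+o(1))r^2. \]
By \eqref{eq:LeCam} and property (iv), $\liminf n^{1/(2k-1)}\cR_{n,k}(\varphi)\ge|\kappa|/2$.
Now take the supremum over $\gamma_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scale}]
Let $r_*:=\min\{R,n^{-1/(4k-2)}\}$.
The function $\Lambda(x)/x^2$ is continuous and positive on $[0,(1+R)/2]$.
Hence $\Lambda((1+o(1))r_*)\sim\Lambda(r_*)$.
We also use the identity
\begin{equation}\label{eq:logsigma}
\log\sigma=-\Lambda(|w|)-2\log|1-w|=-\Lambda(|w|)+2\log|\gamma+i|-\log4.
\end{equation}

We show the upper bound in two cases.
Suppose that $n^{-1/(4k-2)}\le R$.
For large $k$, the choice \eqref{eq:choice} satisfies $\eps\le(1+R)/2$ and $t\le1/2$.
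For $\varphi=\log\sigma$ we have $\varphi_t-\varphi=-\tau_t$, whose oscillation is at most $\Lambda(\eps)$.
So \eqref{eq:upper} gives $\cR_{n,k}(\log\sigma)\le(\frac12+o(1))\Lambda(r_*)$.

Suppose that $n^{-1/(4k-2)}>R$.
Under $P_\gamma$, the variable $\log|X+i|$ has mean $\log|\gamma+i|$, and its second moment is bounded for $\gamma\in K$.
Since $0\le\Lambda(|w|)\le\Lambda(R)$ on $K$, \eqref{eq:logsigma} shows that the estimator
\begin{equation}\label{eq:geo}
2\log\left|\prod_{j=1}^n(X_j+i)^{1/n}\right|-\log4-\frac{\Lambda(R)}2
\end{equation}
has risk at most $\Lambda(R)/2+Cn^{-1/2}$.

For the lower bound, take $G^\pm$ from Proposition \ref{prop:pairs}, so that $r=\theta_kr_*$.
By property (i), $G^+(\Lambda(|w|))\ge(1-o(1))\Lambda(r_*)$.
By property (ii), $G^-(\Lambda(|w|))\le Cr_*^2/k$.
Since $-\log|1-w|=\re\sum_{l\ge1}w^l/l$, property (iii) shows that the two averages of $2\log|1-w|$ differ by at most $2n^{-1/2}/k\le Cr_*^2/k$.
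By \eqref{eq:logsigma},
\[ |G^+(\log\sigma)-G^-(\log\sigma)|\ge(1-o(1))\Lambda(r_*). \]
The assertion follows from \eqref{eq:LeCam} and property (iv).
\end{proof}

\begin{Rem}
The product in \eqref{eq:geo} is, up to the shift by $i$, the complex geometric mean $G_n^{(i)}$ of \cite{AOO}.
The proof shows that \eqref{eq:geo} is asymptotically minimax when $n\to\infty$ and $4k-2\ge\log n/\log(1/R)$.
\end{Rem}

\begin{proof}[Proof of Theorem \ref{thm:fixed} for $k\ge3$]
After a cutoff, $\osc_{E_t}(\varphi_t-\varphi)\le C\Lambda(\eps)$ by \eqref{eq:green} and Proposition \ref{prop:geom} (i).
So the upper bound follows from \eqref{eq:upper}.

For the lower bound, use \eqref{eq:taylor} at an interior point with $\kappa\ne0$.
If $k\ge4$, Proposition \ref{prop:pairs} (iii) and (v) give $|G^+(\varphi)-G^-(\varphi)|\asymp r^2\asymp n^{-1/(2k-1)}$, and the total variation distance is at most $1/2$.
If $k=3$, let $G^\pm$ be the dilations of the measures in Proposition \ref{prop:three} by $r=cn^{-1/10}$.
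Again $|G^+(\varphi)-G^-(\varphi)|\asymp r^2$.
By \eqref{eq:density}, the densities tend uniformly to $1$ and differ by $O(r^5)$.
By \eqref{eq:chi}, the total variation distance is at most $1/2$ if $c$ is small.
In both cases we conclude by \eqref{eq:LeCam}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed} for $k\le2$]
The gradient of $\varphi$ is non-zero at some interior point of $K$.
Two point masses near it, at distance $cn^{-1/2}$ along the gradient, give the lower bound by \eqref{eq:density}, \eqref{eq:chi} and \eqref{eq:LeCam}.

For the upper bound, by Lemma \ref{lem:est} it suffices to show that $|G(\varphi)-G'(\varphi)|\le C\delta$ on $\cG_2(K)$, where $\delta=\|P_G-P_{G'}\|$.
We work in the disc coordinate, in which $K$ is convex.
Write $G=(1-\lambda)\delta_u+\lambda\delta_v$, and let
\[ w_0:=G(w),\qquad d:=v-u,\qquad y:=(1-2\lambda)d. \]
The centred moments of orders two and three are $m_2=\lambda(1-\lambda)d^2$ and $m_3=ym_2$.
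Moreover,
\[ d^2=y^2+4m_2,\qquad u=w_0+\frac{y-d}2,\qquad v=w_0+\frac{y+d}2. \]
Primes denote the same quantities for $G'$.
By \eqref{eq:BV}, the differences $w_0-w_0'$, $m_2-m_2'$ and $m_3-m_3'$ are $O(\delta)$.

Let $g(x):=\varphi(w_0+xd)$ for $x\in[-\lambda,1-\lambda]$.
Then $G(\varphi)-\varphi(w_0)$ is $\lambda(1-\lambda)$ times the second divided difference of $g$ at $-\lambda$, $0$, $1-\lambda$.
The Hermite--Genocchi formula gives
\[ G(\varphi)=\varphi(w_0)+\re(m_2I_1)+|m_2|I_2, \]
where $I_1$ and $I_2$ are the integrals of $2\varphi_{ww}$ and $2\varphi_{w\overline w}$, evaluated at $w_0+s_1(u-w_0)+s_2(v-w_0)$, over $\{s_1,s_2\ge0,\ s_1+s_2\le1\}$.
Since $\varphi$ is $C^3$, these are bounded Lipschitz functions of $(w_0,u,v)\in K^3$.
Therefore
\[ |G(\varphi)-G'(\varphi)|\le C\delta+C|m_2|\left(|y-y'|+|d-d'|\right). \]

We may assume that $m_2\ne0$.
First,
\[ |m_2||y-y'|\le|m_3-m_3'|+|y'||m_2-m_2'|\le C\delta. \]
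Second, we label the atoms of $G'$ so that $\re(d\,\overline{d'})\ge0$.
Then $|d+d'|\ge\max\{|d|,|d'|\}$.
As $|y|\le|d|$ and $|y'|\le|d'|$,
\[ |d-d'|=\frac{|y^2-y'^2+4(m_2-m_2')|}{|d+d'|}\le2|y-y'|+\frac{C\delta}{|d|}. \]
Since $|m_2|\le|d|^2/4$, we obtain $|m_2||d-d'|\le C\delta$.
\end{proof}

\section{Testing homogeneity}\label{sec:test}

In this section the atoms may lie anywhere in $\HH$.
Let
\[ D(G):=\inf_{\gamma\in\HH}\int\rho(\gamma,\gamma')\,G(d\gamma'). \]
This is the Wasserstein distance of order one, for the metric $\rho$, from $G$ to the set of point masses.
For $0<r<1$, let
\[ \mathcal E_{n,k}(r):=\inf_\Psi\left\{\sup_{\gamma\in\HH}P_\gamma^n(\Psi=1)+\sup_{G\in\cG_k(\HH),\ D(G)\ge r}P_G^n(\Psi=0)\right\}, \]
where $\Psi$ ranges over tests, and a supremum over the empty set is $0$.

\begin{Thm}[detection boundary]\label{thm:test}
Let $k\to\infty$, and let $n\ge1$ and $r\in(0,1)$ depend on $k$ in any way.\\
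(i) If $\limsup r\,n^{1/(2k)}<1$, then $\mathcal E_{n,k}(r)\to1$.\\
(ii) If $\liminf r\,n^{1/(2k)}>1$, then $\mathcal E_{n,k}(r)\to0$.
This is achieved by the test which rejects when $\inf_\gamma\|\widehat P_n-P_\gamma\|>kn^{-1/2}$.
\end{Thm}

\begin{proof}
(i) Fix $\eta>0$ such that $r\le(1-2\eta)n^{-1/(2k)}$ for large $k$.
Let $s:=(1-\eta)n^{-1/(2k)}$, and let $G$ be uniform on the $k$ roots of $w^k=s^k$.
By \eqref{eq:density}, $\chi^2(P_G,P_i)=2s^{2k}/(1-s^{2k})=o(1/n)$.
Hence $\mathrm{TV}(P_G^n,P_i^n)\to0$ by \eqref{eq:chi}.

It remains to show that $D(G)\ge r$.
For $z\in\DD$, the mean of $\log\rho(z,\cdot)$ over the circle $|w|=s$ is $\log\max\{|z|,s\}$.
By Jensen's inequality, the mean of $\rho(z,\cdot)$ over this circle is at least $s$.
Replacing each point of the circle by the nearest atom moves it a $\rho$-distance of at most $\pi s/(k(1-s^2))\le\pi s/(k\eta)$.
Therefore $D(G)\ge s(1-\pi/(k\eta))$, which is at least $r$ for large $k$.

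(ii) Fix $\eta>0$ such that $r\ge(1+\eta)^2n^{-1/(2k)}$ for large $k$.
Let $G\in\cG_k(\HH)$ satisfy $D(G)\ge r$, and let $\gamma\in\HH$.
We apply Section \ref{sec:comp} with $G'=\delta_\gamma$, $N=k+1$ and $\varphi=\rho(\gamma,\cdot)$.

Let $0<t<1$ and $w\in E_t$, and let $\omega$ be the harmonic measure of $E_t$ at $w$.
Applying \eqref{eq:green} to $\Lambda(\rho(w,\cdot))$, we obtain
\[ \int\Lambda(\rho(w,z))\,\omega(dz)=\tau_t(w)\le\Lambda(t^{1/N}). \]
As $\Lambda$ is convex and increasing, $\int\rho(w,z)\,\omega(dz)\le t^{1/N}$.
In the disc coordinate $\varphi$ is the modulus of a holomorphic function, so it is subharmonic.
It is also $1$-Lipschitz for $\rho$.
Hence
\[ 0\le\varphi_t-\varphi\le t^{1/N}\qquad\text{on }E_t. \]
Thus Proposition \ref{prop:comp} applies with $p=1$ and $M=1$.

Let $\eps:=r/(1+\eta)$.
Then $\eps^N\le1/2$ for large $k$, and
\[ (1+\eta)\eps\le G(\varphi)-\varphi(\gamma)\le\eps+CN^3\eps^{1-k}\|P_G-P_\gamma\|, \]
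with an absolute constant $C$.
Consequently, for large $k$ and uniformly in $G$ and $\gamma$,
\[ \|P_G-P_\gamma\|\ge\frac{\eta\,\eps^k}{CN^3}\ge\frac{\eta(1+\eta)^k}{CN^3}\,n^{-1/2}\ge2kn^{-1/2}. \]
Under either hypothesis, the test can therefore err only if $\widehat P_n$ is at distance at least $kn^{-1/2}$ from the true distribution.
By \eqref{eq:DKW}, this has probability at most $2e^{-2k^2}$.
\end{proof}

\end{document}
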